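\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mirror Networks and the Stability of Symmetric Hub Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hub Model, each group is assembled by one of its members, whose identity is not recorded. Zhao and Weko proved that symmetry makes the network identifiable. Their proof uses groups of size one and two, which are exponentially rare when typical groups are large. We ask whether two very different symmetric networks on $n$ nodes can generate nearly the same groups. They can come close: an assortative network and its disassortative \textit{mirror} cannot be told apart from $o(n^2)$ groups. Our main result is that such confusion ends at a polynomial sample size. Suppose that tie strengths are at most $1-\delta$ and hub probabilities are within a factor $\kappa$ of $1/n$. Then, from $n^{C(\delta,\kappa)}$ groups, the maximum likelihood estimator over this class recovers every row of the adjacency matrix with total squared error $O(\log n)$. The strengths are otherwise arbitrary, and no sparsity or separation is assumed. Nodes that invite only $O(\log n)$ near copies of themselves have their rows recovered entry by entry. For the remaining nodes a single tie can require order $n^3$ groups, and a polynomial entrywise bound is left open.
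\end{abstract}

{\bf Keywords:} Grouped data, identifiability, sample complexity, Bernoulli mixture, homophily.

\section{INTRODUCTION}

A weighted network on $n$ individuals is described by an $n\times n$ matrix $A$, whose entry $A_{ij}$ is the strength of the tie between $i$ and $j$. In many studies the ties are never seen. The record is a list of groups, such as the Senators who signed each bill, and the network has to be inferred from that list.

Zhao and Weko \cite{ZW} proposed the \textit{Hub Model} for this task. Node $i$ is the hub of a group with probability $\rho_i$, and it brings in each other node $j$ with probability $A_{ij}$. The hub is not recorded. They showed that symmetry of $A$ makes the model identifiable, by expressing each tie through the probabilities of one pair and two singletons. As they remark, such small groups are uncommon. In a dense network one waits exponentially long for the first of them.

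We therefore ask whether two very different symmetric networks can generate nearly the same groups. Table \ref{T:mirror} shows why they might. A population consists of two parties of equal size. In the first network hubs recruit mainly from their own party, and in the second they recruit mainly from the other party. Under both, a typical group contains about 60\% of one party and 20\% of the other.

\begin{table}[h]
\centering
\begin{tabular}{|l|cc|}
\hline
 & Tie within a party & Tie between parties\\
\hline
Assortative network & 0.6 & 0.2\\
Mirror network & 0.2 & 0.6\\
\hline
\end{tabular}
\caption{Two Networks Which Produce Similar Groups}
\label{T:mirror}
\end{table}

Sorting these groups into two clusters is easy. The difficulty is to decide who formed the groups in each cluster. In an ordinary mixture model the labels of the components are immaterial, but here they are the network. The only evidence about them is that a hub attends its own group. We will see that this evidence cancels exactly for some asymmetric networks, and cancels to first order for a small modification of Table \ref{T:mirror}. One might expect more elaborate symmetric networks to push the cancellation to any order.

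We prove that they cannot. Assume that $A_{ij}\le1-\delta$ for $i\ne j$ and that all $\rho_i$ are within a constant factor of $1/n$. If the group distributions of two symmetric networks $A$ and $A^*$ are within $n^{-C}$ in total variation, for a suitable constant $C$, then
\[
\sum_j (A_{ij}-A^*_{ij})^2=O(\log n)\qquad\text{for every node } i.
\]
For the networks in Table \ref{T:mirror} this sum is of order $n$. It follows that polynomially many groups suffice for the maximum likelihood estimator (MLE) to be consistent in mean absolute error, uniformly over the whole class. The class contains networks with arbitrary real strengths, arbitrarily large cliques, and many nodes with almost identical ties. To our knowledge, the only earlier guarantee of this generality is the exponential one that comes from singletons and pairs.

The next section fixes notation and reviews earlier work. Section \ref{S:mirror} constructs mirror networks. Section \ref{S:tools} proves two consequences of symmetry: any one hub can be isolated by a polynomially bounded statistic, and no combination of hubs can imitate independent attendance. Section \ref{S:stable} derives the stability theorems, and Section \ref{S:mle} applies them to the MLE. We close with a discussion of individual ties and of what remains open.

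\section{HUB MODELS}

\subsection{Generating Mechanism}

Let $V=\{1,\dots,n\}$ with $n\ge2$. We identify a group with its indicator vector $G$. For $X\subseteq V$ and $a\in[0,1]^X$, let $P_a$ be the law under which each $j\in X$ attends independently with probability $a_j$. For a signed measure $\mu$, write $\|\mu\|_1=\sum_g|\mu(g)|$.

A \textit{network} on $X$ is a symmetric matrix $A\in[0,1]^{X\times X}$ with unit diagonal. Its $k^{th}$ row is $A_k$. We abbreviate $P_{A_k}$ to $P_k$ and write $\E_k$ for the expectation under $P_k$. The groups $G^{(1)},\dots,G^{(T)}$ are independent draws from
\[
P_{A,\rho}=\sum_k\rho_kP_k ,
\]
where $\rho$ is a probability vector. Stars denote the same objects for a second model.

Fix $0<\delta\le1/2$ and $\kappa\ge1$. Let $\Theta_n(\delta,\kappa)$ be the set of models on $V$ with
\[
A_{ij}\le1-\delta\quad(i\ne j),\qquad \frac1{\kappa n}\le\rho_i\le\frac\kappa n .
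\]
The expected size of a group formed by $i$ is $d_i=\sum_jA_{ij}$. In the proofs, a network is called \textit{$\delta$-interior} if its off-diagonal entries lie in $[\delta,1-\delta]$.

We use the standard inequality
\begin{equation}\label{E:lecam}
\sum_g\sqrt{P(g)Q(g)}\le\Big(1-\tfrac14\|P-Q\|_1^2\Big)^{1/2}
\end{equation}
for probability laws $P$ and $Q$. Applied to each coordinate, it gives
\begin{equation}\label{E:aff}
\sum_g\sqrt{P_a(g)P_b(g)}\le\exp\big(-\tfrac12\|a-b\|_2^2\big).
\end{equation}

\subsection{Existing Results}

The identifiability theorem of \cite{ZW} rests on the formula
\begin{equation}\label{E:pair}
A_{ij}=\frac{P_{A,\rho}(\{i,j\})}{P_{A,\rho}(\{i\})+P_{A,\rho}(\{j\})+P_{A,\rho}(\{i,j\})}.
\end{equation}
The denominator is exponentially small in $\min(d_i,d_j)$.

Zhao, Bickel and Weko \cite{ZBW} drop symmetry and instead use \textit{followers}, which are nodes that never serve as hubs. Their consistency theorem assumes that the hubs are few compared with $n$ and that each hub has its own set of nodes which prefer it to every other hub. When the number of hubs grows, it also assumes that ties between hubs are weak. This line of work is developed in \cite{He}.

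General results on mixtures of $k$ product distributions do not settle our question, since here $k=n$. Generic identifiability \cite{AMR} gives no uniform bound. Gordon et al.\ \cite{Gordon} identify the parameters from $(1/\zeta)^{O(k)}$ samples when $2k-1$ coordinates each separate all components by $\zeta$, and exponential dependence on $k$ is unavoidable in general \cite{RSS,Gordon}. For spherical Gaussian mixtures, a separation of order $\sqrt{\log k}$ is the threshold for polynomial sample complexity \cite{RV}. The same scale appears below as our accuracy, because components further apart than this barely interact. None of these results attaches components to nodes. A combinatorial form of that problem is the reconstruction of a graph from its unlabeled neighborhoods \cite{AT}.

\section{MIRROR NETWORKS}\label{S:mirror}

\subsection{Without Symmetry}

We first show that symmetry is needed even for a rough estimate of $A$. Place $n=2m+1$ nodes at equal spacing on a circle and fix $0<q<p<1$. Let $A_{kj}=p$ if $j$ is one of the $m$ nodes following $k$, and $A_{kj}=q$ if $j$ is one of the $m$ nodes preceding $k$. Let $A^*$ be the transpose of $A$, so that every tie changes by $p-q$. Let $\rho$ be uniform.

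\begin{proposition}\label{P:asym}
These two asymmetric models have the same group distribution.
\end{proposition}

\begin{proof}
Fix a group $g$. For $k\in g$, let $s_k$ and $s_k^*$ count the members of $g$ among the $m$ nodes following and preceding $k$, respectively. Then
\[
P_{A,\rho}(g)=\frac{(1-p)^m(1-q)^m}{n}\sum_{k\in g}\Big(\frac p{1-p}\Big)^{s_k}\Big(\frac q{1-q}\Big)^{|g|-1-s_k},
\]
and the same formula holds for $A^*$ with $s_k^*$ in place of $s_k$.

Rotate a half circle through one full turn and count the members of $g$ inside it. When its trailing end passes $k\in g$, the count falls from $s_k+1$ to $s_k$. When its leading end passes $k$, the count rises from $s_k^*$ to $s_k^*+1$. These events never coincide because $n$ is odd. The count returns to its initial value, so it crosses each level equally often in both directions. Hence the multisets $\{s_k\}$ and $\{s_k^*\}$ are equal.
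\end{proof}

\subsection{With Symmetry}

Now take two parties of size $m=n/2$ and uniform $\rho$. Put $p_m=(mp-1)/(m-1)$ and $q_m=(mq-1)/(m-1)$, with $m>1/q$. Let $A$ have strength $p_m$ within parties and $q$ between them. Let $A^*$ have strength $q_m$ within parties and $p$ between them.

\begin{proposition}\label{P:mirror}
If $T=o(n^2)$, then $\|P_{A,\rho}^{\otimes T}-P_{A^*,\rho}^{\otimes T}\|_1\to0$.
\end{proposition}

\begin{proof}
On one party, let $\Pi_p$ be independent attendance with probability $p$. Let $H_p$ be the law in which a uniformly chosen member attends and invites each other member with probability $p_m$. For product laws we have
\[
\sum_g\frac{P_a(g)P_b(g)}{\Pi_p(g)}=\prod_j\Big(1+\frac{(a_j-p)(b_j-p)}{p(1-p)}\Big).
\]
Put $s=(1-p)/p$ and average over pairs of hubs. This gives
\begin{align*}
1+\chi^2(H_p\|\Pi_p)
&=\frac{1+s}{m}\Big(1+\frac s{(m-1)^2}\Big)^{m-1}\\
&\quad+\frac{m-1}m\Big(1-\frac s{m-1}\Big)^2\Big(1+\frac s{(m-1)^2}\Big)^{m-2}
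=1+O(m^{-2}).
\end{align*}
The two group distributions are $\frac12(H_p\otimes\Pi_q+\Pi_q\otimes H_p)$ and $\frac12(\Pi_p\otimes H_q+H_q\otimes\Pi_p)$. By convexity, each has $\chi^2$ divergence $O(n^{-2})$ from $\frac12(\Pi_p\otimes\Pi_q+\Pi_q\otimes\Pi_p)$. For $T$ groups the divergences are $(1+O(n^{-2}))^T-1$, which tends to zero.
\end{proof}

If hubs were recorded, a single group would distinguish these two networks with probability tending to one.

\section{CONSEQUENCES OF SYMMETRY}\label{S:tools}

Throughout this section $X\subseteq V$, and constants depend only on $\delta$.

\subsection{Isolating a Hub}

Attendance is binary, so the data reveal only averages of \textit{multilinear} functions of the rows. The first lemma shows that, for a symmetric matrix, control of these averages extends to powers of a single column.

\begin{lemma}\label{L:powers}
Let $Z$ be a symmetric matrix on a finite set $g$, with zero diagonal and other entries in $[\delta,1/\delta]$. Let $i\in g$, and let $b\in\mathbb{R}^g$ satisfy $b_i=1$ and $\sum_k|b_k|\le L$. With $0^0=1$, define
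\[
m_p(S)=\sum_kb_kZ_{ki}^p\prod_{j\in S}Z_{kj}.
\]
Suppose that $|m_0(S)|\le\tau$ for all $S\subseteq g$ with $|S|\le t$. Then $|m_p(S)|\le(2L\delta^{-2t})^p\tau$ whenever $i\notin S$ and $p+|S|\le t$.
\end{lemma}

\begin{proof}
We use induction on $p$. Let $i\notin S$ and $p+1+|S|\le t$. Put $\beta_k=b_k\prod_{j\in S}Z_{kj}$, which vanishes for $k\in S$. Evaluate
\[
\sum_{k,l}\beta_kZ_{ki}^p\,Z_{kl}\,\beta_l
\]
in two ways, summing first over $l$ and using $Z_{kl}=Z_{lk}$, or summing first over $k$. The result is
\[
\sum_{k\notin S}\beta_kZ_{ki}^p\,m_0(S\cup\{k\})
=\beta_i\,m_{p+1}(S)+\sum_{l\notin S\cup\{i\}}\beta_l\,m_p(S\cup\{l\}).
\]
We have $\beta_i\ge\delta^{|S|}$ and $\sum_k|\beta_k|\le L\delta^{-|S|}$. Therefore
\[
|m_{p+1}(S)|\le L\delta^{-2t}\big(\tau+(2L\delta^{-2t})^p\tau\big)\le(2L\delta^{-2t})^{p+1}\tau.\qedhere
\]
\end{proof}

\begin{proposition}\label{P:isolate}
There is a constant $C_1$ such that, for every $\delta$-interior network on $X$ and every $v\in\mathbb{R}^X$,
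\[
\Big\|\sum_kv_kP_k\Big\|_1\ge n^{-C_1}\max_k|v_k| .
\]
Consequently, for each $i\in X$ there is a function $f$ on $\{0,1\}^X$ with $|f|\le n^{C_1}$, $\E_if=1$, and $\E_kf=0$ for all other $k\in X$.
\end{proposition}

\begin{proof}
The second statement follows from the first by applying the Hahn--Banach theorem to the functional $\sum_kv_kP_k\mapsto v_i$. For the first, rescale so that $v_i=1=\max_k|v_k|$. Put $\Lambda=\sum_kv_kP_k$ and $\eta=\|\Lambda\|_1$. If $|X|\le4$, then $\eta\ge\Lambda(\{i\})\ge\delta^3$. Assume from now on that $|X|\ge5$.

\textit{Step 1: a polynomial that is small away from $i$.} Let $N$ consist of the four nodes other than $i$ whose rows are nearest to $A_i$, and let $r=\max_{l\in N}\|A_l-A_i\|_2$. Put $Z_{kj}=(1-A_{kj})/A_{kj}$. Choose an integer $q=q(\delta)$ such that $\theta=\delta^{-6}(1-\delta^2)^{q/2}\le1/40$, and define
\[
\phi_k=(1-\delta Z_{ki})^q\prod_{l\in N}\frac{Z_{kl}-Z_{ki}}{Z_{il}} .
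\]
Then $\phi_i=1$. For $k\ne i$ we have $0\le1-\delta Z_{ki}\le1-\delta^2$ and $|Z_{kl}-Z_{ki}|\le\delta^{-2}|A_{kl}-A_{ki}|$. The inequality of arithmetic and geometric means gives
\[
|\phi_k|^{1/2}\le\frac\theta4\sum_{l\in N}(A_{kl}-A_{ki})^2\le\theta .
\]
By symmetry, $\sum_k(A_{kl}-A_{ki})^2=\|A_l-A_i\|_2^2$. Hence $\sum_{k\ne i}|\phi_k|^{1/2}\le\theta r^2$.

\textit{Step 2: a typical group.} Draw $G$ from $P_i$ and put $R_k=P_k(G)/P_i(G)$. Then $\E R_k\le1$ for all $k$. For $k\notin N\cup\{i\}$, \eqref{E:aff} gives $\E R_k^{1/2}\le e^{-r^2/2}$. Thus, whatever the value of $r$,
\[
\E\Big(\sum_{k\ne i}R_k|\phi_k|\Big)^{1/2}\le\theta\big(4+r^2e^{-r^2/2}\big)\le\frac18 .
\]
Put $t=q+4$. There are at most $n^{2t}$ sets $S$ with $|S|\le t$, so
\[
\E\sum_{S\subseteq G,\ |S|\le t}\frac{|\Lambda(G\setminus S)|}{P_i(G)}\le n^{2t}\eta .
\]
By Markov's inequality, each of the following three conditions fails with probability at most $1/4$. We fix a value $G=g$ for which all of them hold:
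\[
\sum_{k\ne i}R_k|\phi_k|\le\frac14,\qquad
\sum_kR_k\le4n,\qquad
\max_{S\subseteq g,\ |S|\le t}\frac{|\Lambda(g\setminus S)|}{P_i(g)}\le4n^{2t}\eta .
\]

\textit{Step 3: applying Lemma \ref{L:powers}.} Put $b_k=v_kR_k$ for $k\in g$, so that $b_i=1$. Let $S\subseteq g$. Then $P_k(g\setminus S)=P_k(g)\prod_{j\in S}Z_{kj}$ for $k\in g$, and $P_k(g\setminus S)=0$ for $k\notin g$. Hence $m_0(S)=\Lambda(g\setminus S)/P_i(g)$, and the lemma applies with $L=4n$ and $\tau=4n^{2t}\eta$.

Expand $\phi_k$ in the monomials $Z_{ki}^p\prod_{l\in S}Z_{kl}$ with $S\subseteq N$ and $p+|S|\le t$. The coefficients do not depend on $k$, and their absolute values sum to at most $2^t\delta^{-4}$. Therefore
\[
\frac34\le\sum_{k\in g}b_k\phi_k\le2^t\delta^{-4}\,(8n\delta^{-2t})^t\cdot4n^{2t}\eta .
\]
Since $t$ depends only on $\delta$ and $n\ge2$, this gives $\eta\ge n^{-C_1}$.
\end{proof}

\subsection{Excluding Independent Attendance}

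We next show that hubs cannot imitate a product distribution, even when negative weights are allowed. An imitation would force a relation on every triangle of the network. The following lemma describes the approximate solutions of that relation.

\begin{lemma}\label{L:rigid}
Let $|Y|\ge5$ and $0<\eps\le1$. For distinct $l,m\in Y$, let $B_{lm}=B_{ml}$ and $\alpha_l$ lie in $[0,1/\delta]$, and put $J_{lm}=(\alpha_l-B_{lm})(\alpha_m-B_{lm})$. Suppose that
\begin{equation}\label{E:tri}
\big|(B_{kl}-B_{lm})(B_{km}-B_{lm})-J_{lm}\big|\le\eps
\end{equation}
for all distinct $k,l,m\in Y$. Then $Y$ has a partition into cells of size one or two, with a distinguished cell $Y_0$, such that $|B_{kl}-\alpha_l|=O(\eps^{1/16})$ whenever $k$ and $l$ lie in different cells and $l\notin Y_0$.
\end{lemma}

\begin{proof}
Order the sides of a triangle so that their $B$ values are $x$, $x+s$ and $x+s+t$, with $s,t\ge0$. By \eqref{E:tri}, their $J$ values are within $\eps$ of
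\begin{equation}\label{E:sides}
s(s+t),\qquad-st,\qquad t(s+t),
\end{equation}
respectively. We call the second side the middle side and the other two the extreme sides.

We first bound $J$ from below. Suppose that $J_{lm}=-\mu$ with $\mu>3\eps$. Then $lm$ is the middle side of every triangle $klm$, so $J_{kl}\ge\mu-2\eps>\eps$ for every $k\notin\{l,m\}$. For two such nodes $k$ and $k'$, the sides $kl$ and $k'l$ must therefore be the extreme sides of $kk'l$. In that triangle $s,t\ge\delta(\mu-3\eps)$, so
\[
J_{kk'}\le\eps-\delta^2(\mu-3\eps)^2 .
\]
There are at least three nodes outside $\{l,m\}$, and an extreme side of their triangle has $J\ge-\eps$. Hence $\mu=O(\eps^{1/2})$.

Every triangle now has $st=O(\eps^{1/2})$, and so $\min(s,t)=O(\eps^{1/4})$. By \eqref{E:sides}, there is a number $\eps_1=O(\eps^{1/4})$ such that at least two sides of every triangle have $|J|\le\eps_1$. The pairs with $|J|>\eps_1$ are therefore disjoint. Take these pairs and the remaining single nodes as the cells. Call an edge \textit{ordinary} if it joins different cells.

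In a triangle with three ordinary sides, adding the extreme values in \eqref{E:sides} gives $(s+t)^2\le2\eps_1+2\eps$. Its $B$ values thus differ by $O(\eps^{1/8})$. Consider two ordinary edges $lk$ and $lm$. If $km$ is ordinary, they lie in such a triangle. Otherwise choose a node $u$ outside the cell $\{k,m\}$ and the cell of $l$, and use the triangles $lku$ and $lmu$. For two disjoint ordinary edges $kl$ and $mu$, one of $km$ and $ku$ is ordinary and meets both. It follows that the $B$ values of all ordinary edges are within $O(\eps^{1/8})$ of one number $c$.

For every ordinary edge $lm$, the definition of $J_{lm}$ now gives $|\alpha_l-c|\,|\alpha_m-c|=O(\eps^{1/8})$. Let $Y_0$ be the cell of a node $m$ that maximizes $|\alpha_m-c|$. Then $|\alpha_l-c|=O(\eps^{1/16})$ for all $l\notin Y_0$.
\end{proof}

\begin{proposition}\label{P:null}
There is a constant $C_2$ such that, for every $\delta$-interior network on $X$, every $a\in[\delta,1-\delta]^X$ and every $v\in\mathbb{R}^X$,
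\[
\Big\|P_a-\sum_kv_kP_k\Big\|_1\ge n^{-C_2}.
\]
The set $X$ may be empty, in which case the left side is one.
\end{proposition}

\begin{proof}
Suppose that the left side is at most $\eta$, where $0<\eta\le1$. Proposition \ref{P:isolate} gives $|v_k|\le2n^{C_1}$. Let $Y=\{k:|v_k|>\sqrt\eta\}$. If $|Y|\le4$, the event that no node of $Y$ attends gives $\delta^4\le\eta+n\sqrt\eta$, and we are done. Assume that $|Y|\ge5$.

Introduce the odds $B_{lm}=A_{lm}/(1-A_{lm})$ and $\alpha_l=a_l/(1-a_l)$, and define $J_{lm}$ as in Lemma \ref{L:rigid}. For fixed $l\ne m$, define a function $f$ of $(G_l,G_m)$ by
\[
f(1,1)=1,\qquad f(1,0)=f(0,1)=-B_{lm},\qquad f(0,0)=B_{lm}^2-J_{lm}.
\]
Then $|f|\le2\delta^{-2}$. Because $A_{lm}=A_{ml}$, both $\E_lf$ and $\E_mf$ vanish. If $l$ and $m$ attend independently with odds $x$ and $y$, the mean of $f$ is
\[
\frac{(x-B_{lm})(y-B_{lm})-J_{lm}}{(1+x)(1+y)} .
\]
In particular $f$ has mean zero under $P_a$.

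Multiply $P_a-\sum_kv_kP_k$ by $f$ and sum out the coordinates $l$ and $m$. What remains is a combination of the components of the network on $X\setminus\{l,m\}$, with coefficients $-v_k\E_kf$. Proposition \ref{P:isolate} gives $|v_k\E_kf|\le2\delta^{-2}n^{C_1}\eta$. Hence \eqref{E:tri} holds on $Y$ with $\eps=2\delta^{-4}n^{C_1}\sqrt\eta$. If $\eps>1$ we are done, so we may apply Lemma \ref{L:rigid}.

For each cell $W$, put $e_W=\one\{G\cap W=\emptyset\}/P_a(G\cap W=\emptyset)$, and define
\[
F=e_{Y_0}\Big(1+\sum_{W\ne Y_0}(e_W-1)\Big).
\]
Then $|F|\le n\delta^{-4}$, and $F$ has mean one under $P_a$. For $k\in Y_0$ we have $\E_kF=0$. For $k\in Y\setminus Y_0$, the cell containing $k$ has $\E_ke_W=0$, which cancels the leading one. Every other cell $W\ne Y_0$ has $\E_ke_W=1+O(\eps^{1/16})$, since $|A_{kl}-a_l|\le|B_{kl}-\alpha_l|$. Thus $\E_kF=O(n\eps^{1/16})$ for all $k\in Y$. Integrating $F$ gives
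\[
1\le n\delta^{-4}\big(\eta+n\sqrt\eta\big)+O\big(n^{C_1+2}\eps^{1/16}\big),
\]
which forces $\eta\ge n^{-C_2}$.
\end{proof}

\section{ENSURING STABILITY}\label{S:stable}

\subsection{Shared Hubs}

In Table \ref{T:mirror}, each kind of group is formed by one party in the first network and by the other party in the second. The next lemma rules this out when the two distributions are close enough. The idea is that disjoint sets of hubs can be treated with disjoint sets of coordinates.

\begin{lemma}\label{L:shared}
There is a constant $C_3=C_3(\delta)$ with the following property. Let $A$ and $A^*$ be $\delta$-interior networks on $V$. Let $M\ge n$, and suppose that $\rho_i\ge1/M$ and $\|P_{A,\rho}-P_{A^*,\rho^*}\|_1\le M^{-C_3}$. Put $R^2=C_3\log M$ and
\[
I=\{k:\|A_k-A_i\|_2\le R\},\qquad I^*=\{k:\|A^*_k-A_i\|_2\le R\}.
\]
Then $i\in I^*$ or $|I\cap I^*|\ge2$.
\end{lemma}

\begin{proof}
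Suppose that $i\notin I^*$ and $|I\cap I^*|\le1$. Let $\eta$ be the distance between the two distributions.

\textit{Step 1: removing distant hubs.} Given a group, flag each absent node independently with probability $1/2$. Let $F$ be the flagged set and $U=V\setminus F$. When the hub is $k$, the set $F$ has law $Q_k=P_{(1-A_k)/2}$ and does not contain $k$. Given the hub and $F$, each $j\in U$ attends independently with probability
\[
\tilde A_{kj}=\frac{2A_{kj}}{1+A_{kj}} .
\]
The matrix $\tilde A$ is a $(\delta/2)$-interior network on $U$. Denote its components by $\tilde P_k$.

Draw $F$ from $Q_i$, and put
\[
w_k=\frac{\rho_kQ_k(F)}{\rho_iQ_i(F)},\qquad w_k^*=\frac{\rho^*_kQ^*_k(F)}{\rho_iQ_i(F)} .
\]
The joint laws of the group and its flags under the two models are at distance $\eta$. Hence
\[
\E\Big\|\sum_{k\in U}w_k\tilde P_k-\sum_{k\in U}w_k^*\tilde P_k^*\Big\|_1\le M\eta .
\]
By \eqref{E:aff}, we also have
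\[
\E\Big(\sum_{k\notin I}w_k+\sum_{k\notin I^*}w_k^*\Big)^{1/2}\le2n\sqrt M\,e^{-R^2/8}.
\]
Markov's inequality therefore provides a set $F$, with $i\in U$ and $w_i=1$, such that
\begin{equation}\label{E:local}
\Big\|\sum_{k\in I\cap U}w_k\tilde P_k-\sum_{k\in I^*\cap U}w_k^*\tilde P_k^*\Big\|_1
\le\eta_1:=3M\eta+36n^2Me^{-R^2/4}.
\end{equation}

\textit{Step 2: isolating $i$.} Define the disjoint sets
\[
X=(I\setminus I^*)\cap U,\qquad Y=(I^*\setminus I)\cap U,\qquad W=I\cap I^*\cap U .
\]
Then $i\in X$ and $|W|\le1$. Take $C_1$ and $C_2$ for the parameter $\delta/2$. Let $f$ be the function of Proposition \ref{P:isolate} that isolates $i$ in the restriction of $\tilde A$ to $X$. Multiply the signed measure in \eqref{E:local} by $f\cdot\one\{G\cap W=\emptyset\}$, and sum out all coordinates outside $Y$.

The indicator removes the hubs in $W$ from both sums. The function $f$ removes the hubs in $X\setminus\{i\}$ from the first sum. The first sum thus becomes $\theta P_a$, where $a=(\tilde A_{ij})_{j\in Y}$ and $\theta\ge\delta/2$. The second becomes a real combination of the components of the restriction of $\tilde A^*$ to $Y$. Proposition \ref{P:null} gives
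\[
\frac\delta2\,n^{-C_2}\le n^{C_1}\eta_1 .
\]
This is false when $C_3$ is large enough.
\end{proof}

\subsection{Stability of Every Row}

The following theorem is our main result. It allows very unequal hub probabilities, including zeros.

\begin{theorem}\label{T:main}
There is a constant $C=C(\delta)$ with the following property. Let $A$ and $A^*$ be networks on $V$ with off-diagonal entries at most $1-\delta$. Let $\rho_{\max}$ be the largest entry of $\rho$ and $\rho^*$. Let $M\ge n$, and suppose that $\|P_{A,\rho}-P_{A^*,\rho^*}\|_1\le M^{-C}$. Then every node $i$ with $\min(\rho_i,\rho_i^*)\ge1/M$ satisfies
\[
\sum_j(\rho_j+\rho_j^*)(A_{ij}-A_{ij}^*)^2\le C\rho_{\max}\log M .
\]
In particular, there is a constant $C_0=C_0(\delta,\kappa)$ such that, for any two models in $\Theta_n(\delta,\kappa)$,
\begin{equation}\label{E:main}
\|P_{A,\rho}-P_{A^*,\rho^*}\|_1\le n^{-C_0}
\quad\Longrightarrow\quad
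\max_i\|A_i-A_i^*\|_2^2\le C_0\log n .
\end{equation}
\end{theorem}

\begin{proof}
Add each absent node to the group independently with probability $1/2$. This replaces each $A_{ij}$ by $(1+A_{ij})/2$ and does not increase the distance between the distributions. It halves $A-A^*$ and makes both networks $(\delta/2)$-interior. It is therefore enough to treat interior networks.

Let $R$ be as in Lemma \ref{L:shared}, let $\eta$ be the distance between the distributions, and put $h=A_i-A_i^*$. If $\|h\|_2\le2R$, the required bound holds. Suppose that $\|h\|_2>2R$.

The lemma gives two nodes $l$ and $l'$ whose rows in both networks are within $R$ of $A_i$. With the models exchanged, it gives two nodes $m$ and $m'$ whose rows in both networks are within $R$ of $A_i^*$. Since $\|h\|_2>2R$, the nodes $i,l,l',m,m'$ are distinct. Consider the statistic
\[
\psi=(2G_i-G_l-G_m)(G_{l'}-G_{m'}),\qquad|\psi|\le2 .
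\]
Its two factors are independent given the hub. By symmetry, its mean under the first model is
\[
\sum_k\rho_k(2A_i-A_l-A_m)_k\,(A_{l'}-A_{m'})_k=\sum_k\rho_k(h_k+e_k)(h_k+e'_k),
\]
where $\|e\|_2\le2R$ and $\|e'\|_2\le2R$. The identity
\[
2(x+y)(x+z)=(x+y+z)^2+x^2-y^2-z^2
\]
shows that this mean is at least $\frac12\sum_k\rho_kh_k^2-4\rho_{\max}R^2$.

Under the second model, $2A_i^*-A_l^*-A_m^*$ is within $2R$ of $-h$, while $A^*_{l'}-A^*_{m'}$ is within $2R$ of $h$. The mean of $\psi$ is then at most $-\frac12\sum_k\rho_k^*h_k^2+4\rho_{\max}R^2$. The two means differ by at most $2\eta$, so
\[
\sum_k(\rho_k+\rho_k^*)h_k^2\le16\rho_{\max}R^2+4\eta .
\]
Since $\eta\le1/n\le\rho_{\max}$, the first statement follows. Taking $M=\kappa n$ gives \eqref{E:main}.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
\item Proposition \ref{P:asym} shows that \eqref{E:main} fails without symmetry, even when the two distributions are equal. Proposition \ref{P:mirror} shows that the threshold on the distance must decrease polynomially in $n$.

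\item Removing mixture components by multiplying with functions of disjoint sets of coordinates is a standard device; see \cite{CM,Gordon}. Comparing rows through their inner products with other rows is also used in neighborhood smoothing \cite{ZLZ}. The steps specific to the Hub Model are Propositions \ref{P:isolate} and \ref{P:null}, and the conditioning in Lemma \ref{L:shared}, which discards distant hubs while preserving symmetry.
\end{enumerate}

\subsection{Stability of Individual Ties}

Theorem \ref{T:main} tells us which hubs can be confused with $i$ in either model. If $i$ rarely invites them, we can discard the groups that contain them and apply the reasoning behind \eqref{E:pair} to the rest.

\begin{theorem}\label{T:ties}
For every $K\ge1$ there is a constant $C_K=C_K(\delta,\kappa)$ with the following property. Suppose that two models in $\Theta_n(\delta,\kappa)$ satisfy $\|P_{A,\rho}-P_{A^*,\rho^*}\|_1\le n^{-C_K}$. Then $\max_j|A_{ij}-A_{ij}^*|\le n^{-K}$ for every node $i$ such that
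\begin{equation}\label{E:few}
\sum_{k\ne i:\ \|A_k-A_i\|_2^2\le C_K\log n}A_{ik}\le K\log n .
\end{equation}
\end{theorem}

\begin{proof}
Take $C_K\ge C_0$ large, and put $R^2=C_K\log n$ and $\gamma=e^{-R^2/8}$. Fix $j\ne i$. Call a node $k\notin\{i,j\}$ \textit{near} if $\|A_k-A_i\|_2\le R$, and \textit{far} otherwise. Let bars denote restriction to the coordinates outside $\{i,j\}$. If $k$ is far, then by \eqref{E:main} both $\bar A_k$ and $\bar A_k^*$ are at distance at least $R-\sqrt{C_0\log n}-\sqrt2\ge R/2$ from $\bar A_i$.

Let $\mathcal E$ be the event that no near node attends and that
\[
\max\big(\bar P_k(\bar G),\bar P_k^*(\bar G)\big)\le\gamma\bar P_i(\bar G)\qquad\text{for all far }k .
\]
This event does not involve $G_i$ or $G_j$. In either model it has probability at most $\gamma$ under every hub other than $i$ and $j$.

Under $P_i$, each of the likelihood inequalities fails with probability at most $\gamma^{-1/2}e^{-R^2/8}=\sqrt\gamma$, by \eqref{E:aff} and Markov's inequality. Also $1-x\ge e^{-x/\delta}$ for $0\le x\le1-\delta$. Condition \eqref{E:few} therefore gives
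\[
P_i(\mathcal E)\ge n^{-K/\delta}-2n\sqrt\gamma\ge\tfrac12n^{-K/\delta}.
\]

Let $\psi=\one_{\mathcal E}\big(G_iG_j-A_{ij}^*\max(G_i,G_j)\big)$, so that $|\psi|\le\one_{\mathcal E}$. For $k\in\{i,j\}$, its mean is $(A_{ij}-A_{ij}^*)P_k(\mathcal E)$ under $P_k$ and zero under $P_k^*$. Comparing its means under the two models gives
\[
|A_{ij}-A_{ij}^*|\,\rho_iP_i(\mathcal E)\le n^{-C_K}+2\gamma .
\]
The result follows when $C_K$ is large enough.
\end{proof}

Condition \eqref{E:few} holds whenever $d_i\le K\log n$. It also holds for groups of any size if at most $K\log n$ other rows lie within $\sqrt{C_K\log n}$ of $A_i$.

\section{MAXIMUM LIKELIHOOD}\label{S:mle}

Let $\{\hat A,\hat\rho\}$ maximize the likelihood $\prod_tP_{A,\rho}(G^{(t)})$ over the compact set $\Theta_n(\delta,\kappa)$.

\begin{theorem}\label{T:mle}
For every $K\ge1$ and $\eps>0$ there is a constant $C=C(\delta,\kappa,K,\eps)$ with the following property. If the true model lies in $\Theta_n(\delta,\kappa)$ and $T\ge n^C$, then with probability at least $1-e^{-n}$:
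\begin{enumerate}
\item[(a)] every node $i$ satisfies $\|\hat A_i-A_i\|_2^2\le\min(C_0\log n,\ \eps d_i)$;
\item[(b)] every node $i$ that obeys \eqref{E:few} satisfies $\max_j|\hat A_{ij}-A_{ij}|\le n^{-K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P$ be the true law. We first bound $\|P_{\hat A,\hat\rho}-P\|_1$ by the usual bracketing argument \cite{WS}. Let $0<\eta\le1$, and define $\gamma$ by $6n\gamma=\eta^4/256$.

In the formula for a model law $P^*$, round each $\rho^*_k$, and each $A^*_{kj}$ and $1-A^*_{kj}$ with $j\ne k$, up to a multiple of $\gamma$. This gives a function $U\ge P^*$ of total mass at most $(1+n\gamma)(1+2\gamma)^n\le1+6n\gamma$. At most $(2+1/\gamma)^{n^2}$ functions arise in this way. If $\|P^*-P\|_1>\eta$, then \eqref{E:lecam} and the Cauchy--Schwarz inequality give
\[
\sum_g\sqrt{U(g)P(g)}\le1-\frac{\eta^2}8+\sqrt{6n\gamma}=1-\frac{\eta^2}{16}.
\]
If such a $P^*$ maximizes the likelihood, then $\prod_t\big(U(G^{(t)})/P(G^{(t)})\big)^{1/2}\ge1$. Markov's inequality and a union bound yield
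\[
\mathbb P\big(\|P_{\hat A,\hat\rho}-P\|_1>\eta\big)\le(2+1/\gamma)^{n^2}e^{-T\eta^2/16}.
\]
For any fixed $c$ and $\eta=n^{-c}$, this is at most $e^{-n}$ once $T\ge n^C$ with $C$ large.

Part (b) and the bound $C_0\log n$ now follow from Theorems \ref{T:ties} and \ref{T:main}. For the remaining bound, choose $K'\ge\max(1,C_0/\eps)$ with $2^{1-2K'}\le\eps$. If $d_i\ge K'\log n$, then $C_0\log n\le\eps d_i$. Otherwise Theorem \ref{T:ties} applies with $K'$, and the squared error is at most $n^{1-2K'}\le\eps\le\eps d_i$.
\end{proof}

By the Cauchy--Schwarz inequality, part (a) bounds the mean absolute error used in \cite{ZW}:
\[
\binom n2^{-1}\sum_{i<j}|\hat A_{ij}-A_{ij}|\le\sqrt{\frac{C_0\log n}{n-1}} .
\]
If every nonzero tie is at least $\delta$, then thresholding $\hat A$ at $\delta/2$ misclassifies at most $4\delta^{-2}\min(C_0\log n,\eps d_i)$ of the pairs containing node $i$. This is an arbitrarily small fraction of the size of its closed neighborhood, whether its degree is large or small.

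\section{DISCUSSION}

\subsection{Ties Inside a Clique}

The nodes not covered by Theorem \ref{T:ties} invite many near copies of themselves, as the members of a large homogeneous clique do. For such nodes, detecting one tie can require more groups than the lower bound of Proposition \ref{P:mirror}.

Let $n\ge8$. In the first model, $\rho$ is uniform, $A_{12}=0$, and all other ties equal $1/2$. In the second, $\rho_1^*=\rho_2^*=2/n$ and $A_{12}^*=1/4$. For $k\ge3$ it has
\[
\rho_k^*=b:=\frac{n-4}{n(n-2)},\qquad A_{1k}^*=A_{2k}^*=\frac{1+h}2,\qquad h:=-\frac1{n-4},
\]
and its remaining ties equal $1/2$. Both models lie in $\Theta_n(1/2,2)$.

\begin{proposition}\label{P:cube}
If $T=o(n^3)$, then $\|P_{A,\rho}^{\otimes T}-P_{A^*,\rho^*}^{\otimes T}\|_1\to0$.
\end{proposition}

\begin{proof}
Put $y_j=2G_j-1$ and $\sigma=\sum_{k\ge3}y_k$. Expectations and $L^2$ norms in this proof refer to the uniform law on $\{0,1\}^n$. The two densities are
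\begin{align*}
f&=1+\frac{\sigma-2y_1y_2}n,\\
f^*&=\frac{4+y_1+y_2-2y_1y_2}n\prod_{k\ge3}(1+hy_k)+b(1+hy_1)(1+hy_2)(n-2+\sigma).
\end{align*}
The product over $k\ge3$ is within $O(n^{-1/2})$ of one in $L^2$, and $\|\sigma\|_{L^2}\le\sqrt n$. Moreover $b(n-2)=1-4/n$, $b(n-2)h=-1/n$ and $b=1/n+O(n^{-2})$. Expanding gives $\|f-f^*\|_{L^2}=O(n^{-3/2})$.

We have $f\ge1/4$ unless $\sigma<-n/2$, an event of probability at most $e^{-n/8}$. Hence
\[
\E\big(\sqrt f-\sqrt{f^*}\big)^2\le4\|f-f^*\|_{L^2}^2+e^{-n/16}\|f-f^*\|_{L^2}=O(n^{-3}).
\]
For the laws of $T$ groups, the left side of \eqref{E:lecam} is therefore $(1-O(n^{-3}))^T$, which tends to one.
\end{proof}

\subsection{Open Questions}

We have not proved that polynomially many groups determine every individual tie. For nodes that violate \eqref{E:few}, our results leave room for $O(\log n)$ ties with errors of constant size. We also give no general bound on the error of $\hat\rho$.

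The exponent in Theorem \ref{T:mle} grows as $\delta$ decreases and is far larger than the exponent in Proposition \ref{P:mirror}. We do not know its best value. Finally, the theorem concerns the global maximizer of the likelihood. It does not show that the EM algorithm of \cite{ZW}, or any other efficient method, finds that maximizer.

\section{CONCLUSION}

Grouped data can show clearly who appears together while saying very little about who recruits whom. Without symmetry, two networks that differ in every tie can produce identical data. With symmetry, telling homophily from heterophily can still require order $n^2$ groups.

Symmetry nevertheless limits this ambiguity to polynomial sample sizes. When ties are bounded away from one and hub probabilities are comparable, polynomially many groups determine every row of the network up to squared error $O(\log n)$. This holds even when no singleton or pair is ever observed.

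\begin{thebibliography}{99}

\bibitem{AT} Aigner, M. and Triesch, E. \emph{Reconstructing a graph from its neighborhood lists}, Combinatorics, Probability and Computing, 2:103--113 (1993).

\bibitem{AMR} Allman, E.~S., Matias, C., and Rhodes, J.~A. \emph{Identifiability of parameters in latent structure models with many observed variables}, Annals of Statistics, 37:3099--3132 (2009).

\bibitem{CM} Chen, S. and Moitra, A. \emph{Beyond the low-degree algorithm: mixtures of subcubes and their applications}, Proceedings of STOC (2019).

\bibitem{Gordon} Gordon, S.~L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L.~J. \emph{Identification of mixtures of discrete product distributions in near-optimal sample and time complexity}, Proceedings of COLT, pages 2071--2091 (2024).

\bibitem{He} He, Z., Zhao, Y., Bickel, P., Weko, C., Cheng, D., and Wang, J. \emph{Network inference using the hub model and variants}, Journal of the American Statistical Association, 119(546):1264--1273 (2024).

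\bibitem{RSS} Rabani, Y., Schulman, L.~J., and Swamy, C. \emph{Learning mixtures of arbitrary distributions over large discrete domains}, Proceedings of ITCS (2014).

\bibitem{RV} Regev, O. and Vijayaraghavan, A. \emph{On learning mixtures of well-separated Gaussians}, Proceedings of FOCS (2017).

\bibitem{WS} Wong, W.~H. and Shen, X. \emph{Probability inequalities for likelihood ratios and convergence rates of sieve MLEs}, Annals of Statistics, 23:339--362 (1995).

\bibitem{ZLZ} Zhang, Y., Levina, E., and Zhu, J. \emph{Estimating network edge probabilities by neighbourhood smoothing}, Biometrika, 104:771--783 (2017).

\bibitem{ZBW} Zhao, Y., Bickel, P., and Weko, C. \emph{Identifiability and consistency of network inference using the hub model and variants}, arXiv:2004.09709 (2020).

\bibitem{ZW} Zhao, Y. and Weko, C. \emph{Network inference from grouped data}, arXiv:1609.03211 (2016). Journal version: \emph{Network inference from grouped observations using hub models}, Statistica Sinica, 29:225--244 (2019).

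\end{thebibliography}
\end{document}
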